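# Minimax Estimation of the Margins in Multivariate Copula Models with a Singular Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regular semiparametric copula model, dependence improves estimation of the margins by a constant factor. We show that it changes the rate when, in dimension $m\ge3$, the copula has a singular component, a narrow ridge or a power-type edge along an analytic hypersurface involving every coordinate. The margins are arbitrary continuous distributions. The copula parameter may be unknown, provided it has a root-$n$ consistent rank estimator. On compact ranges covered by the surface, each margin can be estimated faster than root-$n$ in supremum norm, apart from an error lying in an explicit finite dimensional space. This space has dimension at most three when the surface is known, and each unknown parameter adds at most one. It can be zero.

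The rate is $(\log n/n)^{2/(2+\alpha)}$ for an edge of order $\alpha\in(0,2)$, $\log n/n$ for a singular component, and $(\sigma\log n/n)^{1/2}+\log n/n$ for a ridge of known profile and polynomially small width $\sigma$. A multiscale sieve estimator based on ranks attains these rates. They are minimax optimal, logarithms included, if the copula has no stronger singularity elsewhere.

KEY WORDS: Multivariate copula; Marginal distribution; Minimax rate; Nonregular model; Infinitesimal symmetry

## 1 Introduction

Suppose that we observe independent copies $Z_i=(X_{1i},\dots,X_{mi})'$, $i=1,\dots,n$, of a random vector with distribution function

$$C_{\theta_o}(F_{o1}(x_1),\dots,F_{om}(x_m)).\tag{1}$$

Here $\{C_\theta:\theta\in\Theta\subset\mathbb R^d\}$ is a family of copulas, and the margins $F_{oj}$ are continuous but otherwise unknown. The empirical cdf of $X_j$ ignores the other coordinates. We ask how much they can reveal about $F_{oj}$.

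For regular copulas the answer is due to Chen, Fan and Tsyrennikov (2006, hereafter CFT). Under smoothness conditions, their sieve maximum likelihood estimator is efficient for both $\theta_o$ and the margins. It generally improves on the empirical cdfs and on the two-step estimator of Genest, Ghoudi and Rivest (1995). Related results cover known copulas (Segers, van den Akker and Werker, 2008), Markov models (Chen, Wu and Yi, 2009) and Gaussian copula parameters (Klaassen and Wellner, 1997; Segers, van den Akker and Werker, 2014). In this literature the rate is $n^{-1/2}$, and the gain is a constant.

The simulations of CFT show that this constant behaves in very different ways as dependence sharpens. With one margin known, the variance for the other falls by a factor above ten (their Table 2). With both unknown, a Gaussian correlation of 0.95 saves only about 15 percent (their Table 10). Their theory requires bounded conditional Fisher information, so it does not reach the limit of sharp dependence. The closest result that we know of outside the regular case is by Einmahl and van den Akker (2011). They construct a particular nonsmooth copula whose knowledge allows the margins to be estimated at rate $\log n/n$. This leaves open which features of a copula produce faster rates, what the optimal rates are, and what happens when $\theta_o$ is unknown.

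We answer these questions for copulas that have an edge, a ridge or a singular component along a hypersurface $\{\varphi(u,\theta)=0\}$. We assume that $m\ge3$, that $\varphi$ is analytic with nonvanishing partial derivatives on a box, and that a root-$n$ consistent rank estimator of $\theta_o$ is available. There are three results, all concerning the range of the margins covered by the box.

First, the perturbations of the $j$th margin that the surface cannot detect form a space $\mathcal N_j$ of dimension at most $3+d$, whatever the value of $m$. Second, apart from a term in $\mathcal N_j$, the margin can be estimated uniformly at the rate $\rho_n=o(n^{-1/2})$ that solves

$$\rho_n^2\,H(\rho_n)=(\log n/n)^2.\tag{2}$$

The function $H(\delta)$, defined in Section 2, plays the role of the squared Hellinger distance produced by moving the singularity a distance $\delta$. At the root-$n$ scale, therefore, an arbitrary margin retains only finitely many unknown parameters. If $\mathcal N_j=\{0\}$, it retains none. Third, no estimator improves on $\rho_n$, provided the copula has no stronger singularity elsewhere.

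The condition $m\ge3$ cannot be dropped when all margins are unknown. A comonotone pair with equal margins lies on a curve, yet carries only the information in one univariate sample.

Several ingredients are classical. The classification of singularities by an order $\alpha$ comes from Ibragimov and Has'minskii (1981). The bound of three is Lie's (1880) bound for algebras of vector fields on a line. For $m=3$, the undetectable perturbations of a known surface are the symmetries of a planar 3-web (Cartan, 1908; Hénaut, 2017). Our operator has the Fredholm structure familiar from additive regression (Breiman and Friedman, 1985). The principle that order information can fix coordinates up to a small group also underlies ordinal embedding (Arias-Castro, 2017; Ellenberg and Jain, 2019).

Section 2 describes the models and the estimator. Section 3 states the three theorems. Section 4 allows some margins to be known, which brings in bivariate models. Section 5 gives examples, and Appendix A proves the general results.

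## 2 The Models and the Sieve Estimator

### 2.1 Copulas with a Singular Surface

Let $B=I_1\times\dots\times I_m$ be a compact box, contained in the interior of a compact box $B^+\subset(0,1)^m$. Let $\Theta$ be a closed ball around $\theta_o$. A known copula is the case $d=0$. Write $U=(F_{o1}(X_1),\dots,F_{om}(X_m))'$ and $\partial_j=\partial/\partial u_j$.

**Assumption 1.** $m\ge3$, and:

(1) $\varphi(u,\theta)$ is real analytic near $B^+\times\Theta$, and $\partial_j\varphi\neq0$ there for every $j$;

(2) for each $j$ and $t\in I_j$, the surface $\Sigma=\{u\in B:\varphi(u,\theta_o)=0\}$ has a point with $u_j=t$ and with $u_l$ interior to $I_l$ for all $l\ne j$.

Part (2) concerns only the choice of box. Because $m\ge 3$, it holds around any point of the surface if the half-widths are $\epsilon/|\partial_j\varphi|$ with $\epsilon$ small.

**Assumption 2.** On $B^+$,

$$dC_\theta=\{\kappa(u,\theta)\,p(\varphi(u,\theta))+b(u,\theta)\}\,du .\tag{3}$$

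The functions $\kappa$ and $b$ may depend on $n$. They are bounded and Lipschitz in $(u,\theta)$ uniformly in $n$, and $\kappa(\cdot,\theta_o)$ converges uniformly to a positive function $\kappa_*$. The profile $p$ is of one of two types.

*(E) Edge.* $p(t)=t^{\alpha-1}1\{t>0\}$ with $0<\alpha<2$, and $b\equiv0$ if $\alpha>1$. The exponent may be a Lipschitz function of $\theta$, in which case $\alpha$ denotes its value at $\theta_o$. We set $\sigma=0$.

*(R) Ridge.* $p$ is a known probability measure, possibly depending on $n$, with $\int|t|\,p(dt)\le C\sigma$. Here $\sigma=\sigma_n$ is known and $0\le\sigma\le n^{-\gamma}$ for some $\gamma>0$. We set $\alpha=0$.

When $p$ is a measure, $p(\varphi)\,du$ means $p(dt)\,du_{-k}/|\partial_k\varphi|$ in the coordinates $(u_{-k},t=\varphi)$. This does not depend on $k$. Type (E) includes poles ($\alpha<1$), jumps ($\alpha=1$) and boundaries of the support. Type (R) includes singular components ($\sigma=0$) and smooth copulas under strong dependence.

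**Assumption 3.** There is a rank estimator $\tilde\theta$ with $\tilde\theta-\theta_o=O_P(n^{-1/2})$.

Define

$$\tau=(\log n/n)^{1/2},\qquad H(\delta)=\delta^2(\delta+\sigma)^{\alpha-2}.$$

The function $H$ is nondecreasing and at most one on $(0,1]$. The solution of (2) is

$$\rho_n=(\log n/n)^{2/(2+\alpha)}\ \text{ in case (E)},\qquad \rho_n\asymp(\sigma\log n/n)^{1/2}+\log n/n\ \text{ in case (R)}.$$

In both cases $\tau^2\le\rho_n\le n^{-c}\tau$ for some $c>0$ and all large $n$.

### 2.2 The Multiscale Sieve Estimator

The estimator is motivated by a balance between two sources of information. On a window of probability $\ell$, the empirical cdf gives the increments of a margin to within $\tau\sqrt\ell$. The observations in that window reveal a displacement $\delta$ of the surface, and hence of the level of the margin, once $n\ell H(\delta)$ exceeds $\log n$. Equating the two accuracies gives (2). The margins must be corrected together and gradually, since the error in each one blurs the surface for the others.

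Fix a tuning constant $L\ge2$. Let $\omega_j$ be a smooth function that is positive on the interior of $I_j$ and zero elsewhere. Put $\omega(u)=\prod_l\omega_l(u_l)$, $\omega_{-j}(u)=\prod_{l\ne j}\omega_l(u_l)$, and

$$f_0=\omega\,\partial_\theta\varphi,\qquad f_j=\omega_{-j}\,\partial_j\varphi,\qquad \psi(t)=-\{1-(t+\tfrac12)^2\}_+^3 .$$

The function $\psi$ is $C^2$ with support $[-\frac32,\frac12]$, and $\psi'>0$ on $(-\frac12,\frac12)$.

From the first $\lfloor n/2\rfloor$ observations compute $\tilde\theta$ and the empirical cdfs $G_j$. If the exponent depends on $\theta$, use its value at $\tilde\theta$ to compute $\rho_n$ and $\mu_s$ below. For each remaining observation put $V_i=(G_1(X_{1i}),\dots,G_m(X_{mi}))'$.

Let $\delta_s=(1-L^{-2})^s\tau$, and let $S$ be the largest integer with $\delta_S\ge L^4\rho_n$. For $s=0,\dots,S-1$ define

$$\Delta_s=L(\delta_s+\sigma),\quad \ell_s=\Big(\frac{\delta_s}{L\tau}\Big)^2,\quad n_s=\Big\lfloor\frac{n\,\delta_S^2}{2L^2\delta_s^2}\Big\rfloor,\quad \mu_s=\frac1{\Delta_s}\int\psi'\Big(\frac t{\Delta_s}\Big)p(dt).$$

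Since $\sum_sn_s\le n/2$, the second half of the sample contains disjoint batches of sizes $n_s$. The sieve at stage $s$ consists of step functions on the dyadic partition of $I_j$ into cells of length in $(\ell_s/2,\ell_s]$. These partitions are nested.

Start from $\hat\theta=\tilde\theta$ and $g_j\equiv0$. At stage $s$, put $\hat U_{ji}=V_{ji}-g_j(V_{ji})$. For each cell $D\subset I_j$ and $t\in D$, compute

$$T_j(t)=\frac1{\mu_s|D|}\Bigg[\frac1{n_s}\sum_{i\in\text{batch }s}1\{V_{ji}\in D\}f_j(V_i,\hat\theta)\,\psi\Big(\frac{\varphi(\hat U_i,\hat\theta)}{\Delta_s}\Big)-\int_{u_j\in D}f_j(u,\hat\theta)\,\psi\Big(\frac{\varphi(u,\hat\theta)}{\Delta_s}\Big)dC_{\hat\theta}(u)\Bigg].\tag{4}$$

Define $T_0$ by the same formula with $f_0$, without the restriction to a cell and without the factor $|D|$. Then update

$$\hat\theta\leftarrow\hat\theta-T_0/L,\qquad g_j\leftarrow g_j+T_j/L\quad\text{on }I_j .$$

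The final estimators are $\hat\theta$ and $\hat F_j=G_j-g_j\circ G_j$.

**Remark 1:** The procedure uses only ranks, so its error distribution on the probability scale is the same for all continuous margins. After the initial estimator it requires no optimization, and it uses the copula only on $B$.

## 3 Rates of Convergence and Optimality

### 3.1 The Undetectable Directions

Write $a_0=\partial_\theta\varphi(\cdot,\theta_o)$ and $a_j=\partial_j\varphi(\cdot,\theta_o)$. Let $\mathbb B$ be the Banach space of $h=(h_0,h_1,\dots,h_m)$, where $h_0\in\mathbb R^d$ and $h_j$ is a bounded Borel function on $I_j$. Its norm is $\|h\|=\max(|h_0|,\|h_1\|_\infty,\dots,\|h_m\|_\infty)$. The first order effect of $h$ on $\varphi$ is

$$Ah(u)=a_0(u)'h_0+\sum_{j=1}^ma_j(u)h_j(u_j).$$

Define

$$\mathcal N=\{h\in\mathbb B:\ h_1,\dots,h_m\text{ are continuous and }Ah=0\text{ on }\Sigma\},\qquad \mathcal N_j=\{h_j:h\in\mathcal N\}.$$

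**Theorem 1.** *Under Assumption 1, $\mathcal N$ is finite dimensional and its elements are infinitely differentiable. For $j=1,\dots,m$, the space $\{h_j:h\in\mathcal N,\ h_0=0\}$ has dimension at most three. Hence $\dim\mathcal N_j\le3+d$.*

The value three is attained for $m=4$ by a level set of the cross-ratio, which is preserved by the fields $1,u,u^2$. For $m=3$ and $d=0$, a generic surface has $\mathcal N=\{0\}$, because a generic 3-web has no infinitesimal symmetry (Cartan, 1908; Hénaut, 2017).

### 3.2 Convergence Rate of the Estimator

Fix compact intervals $J_j$ of positive length in the interiors of the $I_j$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. There are constants $L_0$ and $C$, depending on the copula family, $\theta_o$, the boxes and $\omega$ but not on the margins, with the following property. For each fixed $L\ge L_0$, with probability tending to one uniformly over all continuous margins, there is $h\in\mathcal N$ with $\|h\|\le L\tau$ and*

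$$|\hat\theta-\theta_o-h_0|+\max_j\ \sup_{x:F_{oj}(x)\in J_j}\big|\hat F_j(x)-F_{oj}(x)-h_j(F_{oj}(x))\big|\le CL^4\rho_n .$$

*In particular, $\hat F_j$ converges uniformly on this range at rate $\rho_n$ if $\mathcal N_j=\{0\}$. Also $\lambda'(\hat\theta-\theta_o)=O_P(\rho_n)$ whenever $\lambda'h_0=0$ for all $h\in\mathcal N$.*

### 3.3 Minimax Optimality

We measure the error outside $\mathcal N_j$ by

$$d_j(\bar F,F)=\inf\Big\{\sup_{x:F(x)\in J_j}|\bar F(x)-F(x)-h_j(F(x))|:\ h_j\in\mathcal N_j,\ \|h_j\|_\infty\le n^{-1/2}\log n\Big\}.$$

Theorem 2 gives $d_j(\hat F_j,F_{oj})=O_P(\rho_n)$. For the empirical cdf this loss has exact order $n^{-1/2}$, since a Brownian bridge is almost surely not smooth on $J_j$.

A lower bound must exclude stronger singularities outside the box. Let $\operatorname{aff}(P,Q)=\int\sqrt{dP\,dQ}$, and let $C(\cdot\mid t)$ be a version of the law of $U_{-j}$ given $U_j=t$.

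**Assumption 4.** For $t,t'\in J_j$, and uniformly in $n$, $\ 1-\operatorname{aff}\{C(\cdot\mid t),C(\cdot\mid t')\}=O(H(|t-t'|))$.

**Theorem 3.** *Suppose that Assumptions 1, 2 and 4 hold. There is $c>0$ such that*

$$\inf_{\bar F}\ \sup_{F_{oj}}\ P\{d_j(\bar F,F_{oj})\ge c\rho_n\}\to1,$$

*where the infimum is over all estimators. This holds even if the copula and the other margins are known, and $F_{oj}$ has a density on $[0,1]$ with values in $[\frac12,\frac32]$.*

**Discussion of assumptions.** Assumption 4 is automatic for a singular component, where $H\equiv1$. The regular case corresponds to $H(\delta)=\delta^2$, for which (2) returns the root-$n$ rate up to the logarithm. If a surface involves only some of the coordinates, the upper bound can be applied to that subvector. We do not claim that $\rho_n$ is optimal for functions of $\theta_o$. Nor must every direction in $\mathcal N_j$ be slow, since information outside the box may determine some of them. Section 5.3 shows, however, that the term in $\mathcal N_j$ cannot be removed in general.

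## 4 Estimation with Restrictions on Marginals

If $F_{oj}$ is known, we set $V_{ji}=F_{oj}(X_{ji})$ and keep $g_j\equiv0$.

**Proposition 1.** *(i) If some margins are known, Theorems 1–3 hold for the others, with $\mathcal N$ replaced by its subspace on which $h_j=0$ for each known margin.*

*(ii) Let $m=2$ and let $F_{o1}$ be known. Suppose that part (1) of Assumption 1 and Assumptions 2 and 3 hold near a point $u^*$ with $\varphi(u^*,\theta_o)=0$. Then a randomized estimator satisfies the conclusion of Theorem 2 for $F_{o2}$ on a neighborhood of $u_2^*$, with $\dim\mathcal N_2\le d$. Under Assumption 4, the conclusion of Theorem 3 also holds.*

The leading design of CFT is the Clayton copula with one known margin. Let its parameter be $1/\sigma$, known, with $0<\sigma\le n^{-\gamma}$. With $\varphi=\log(u_1/u_2)$ and $w=(u_1u_2)^{1/2}$, its density is

$$\frac{1+\sigma}{\sigma w}\Big\{2\cosh\Big(\frac{\varphi}{2\sigma}\Big)-w^{1/\sigma}\Big\}^{-2-\sigma}.$$

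On a compact box, deleting $w^{1/\sigma}$ changes the density and its gradient by exponentially small amounts, which we put into $b$. What remains is a ridge. Assumption 4 holds because the derivative of the log density in $u_2$ is bounded by $C/(\sigma u_2)$.

The minimax rate for $F_{o2}$ on compact ranges is therefore $(\sigma\log n/n)^{1/2}+\log n/n$. This agrees with Table 2 of CFT, where the variance bound at the lower tercile falls by a factor of 2.2 as the parameter goes from 8 to 18.

## 5 Examples

All margins are unknown in this section.

### 5.1 A Model in Which Nothing Slow Remains of Two Margins

Let $(U_1,U_2)$ have the copula $u_1u_2+k(u_1)u_2(1-u_2)$, an asymmetric extension of the Farlie–Gumbel–Morgenstern family. Here $k(x)=x(1-x)(\theta_1+\theta_2x)$, with unknown $\theta_1,\theta_2>0$ and $\theta_1+\theta_2<1$. The conditional cdf of $U_1$ given $U_2$ is $\chi=u_1+k(u_1)(1-2u_2)$. Put

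$$U_3=\chi(U_1,U_2)+\xi\pmod 1,$$

where $\xi$ is independent of $(U_1,U_2)$ and has a known law. This is a vine copula, and we take $\varphi=u_3-\chi$ on a small box.

If $2\xi$ has the Beta$(\alpha,4)$ law with $0<\alpha<2$, the copula has an edge of order $\alpha$. If $\xi$ is zero with positive probability and uniform otherwise, it has a singular component. Rank moments of $(U_1,U_2)$ give Assumption 3. Assumption 4 holds for $j=1,3$, because shifting $\xi$ by $\delta$ has squared Hellinger cost $O(H(\delta))$ and the density of $(U_1,U_2)$ is smooth and positive.

To find $\mathcal N$, write $x=u_1$, $y=1-2u_2$, $\tilde h_2(y)=-2h_2(u_2)$ and $k_0(x)=x(1-x)(h_{01}+h_{02}x)$. The equation $Ah=0$ reads

$$h_3(\chi)=(1+yk')h_1(x)+k\,\tilde h_2(y)+y\,k_0,\qquad\chi=x+yk.\tag{5}$$

Differentiating twice in $y$ gives $h_3''(\chi)k=\tilde h_2''(y)$. Differentiating this in $x$ gives

$$h_3'''(\chi)\,(k-xk')+\{\chi h_3'''(\chi)+h_3''(\chi)\}\,k'=0.$$

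The pair $(x,\chi)$ is a coordinate system, and $k-xk'$ and $k'$ have degrees three and two. Hence $h_3''=0$, so $h_3=c_1+c_2\chi$ and $\tilde h_2=c_3+c_4y$. Comparing powers of $y$ in (5) yields the polynomial identities

$$h_1=c_1+c_2x-c_3k,\qquad k'h_1=(c_2-c_4)k-k_0 .$$

The second forces $h_1$ to have degree at most one and to vanish at 0 and 1. Thus $h_1=0$, $c_1=c_2=c_3=0$ and $h_0=-c_4\theta_o$.

It follows that $\mathcal N_1=\mathcal N_3=\{0\}$. Finitely many boxes cover any compact range. On such a range, the minimax rate for $F_{o1}$ and $F_{o3}$ in the ordinary supremum norm is $(\log n/n)^{2/(2+\alpha)}$, for each $\alpha\in[0,2)$. The ratio $\theta_2/\theta_1$ is estimated at least as fast.

### 5.2 The Clayton Copula with Negative Dependence

The $m$-variate Clayton copula with parameter $-\theta$, where $0<\theta<1/(m-1)$, has density proportional to

$$\prod_ju_j^{\theta-1}\ \Big(\sum_ju_j^\theta-m+1\Big)^{1/\theta-m}$$

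on the set where the bracket is positive (McNeil and Nešlehová, 2009). For $\theta>1/(m+1)$ this is an edge of order $\alpha=1/\theta-m+1$. Kendall's tau gives Assumption 3.

The variables $t_j=1-U_j^\theta$ have the Dirichlet$(1,\dots,1,\alpha)$ law. The box $\epsilon\le t_j\le1-m\epsilon$ satisfies Assumption 1 for small $\epsilon$. Given $t_j$, the sum of the other $t_l$ is $1-t_j$ times a Beta$(m-1,\alpha)$ variable, independent of their proportions. This gives Assumption 4.

On $\Sigma$, the equation $Ah=0$ says that a sum of functions of the single variables $u_j^\theta$ vanishes whenever these variables have sum $m-1$. Differentiation shows that the functions are affine with a common slope. Hence

$$\mathcal N_j=\operatorname{span}\{u^{1-\theta_o},\,u,\,u\log u\}.$$

For $m=3$ and $\frac14<\theta_o<\frac12$, the minimax rate outside this space is $(\log n/n)^{2\theta_o}$.

### 5.3 The Gaussian Copula under Strong Dependence

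Let $m=3$, let $R$ be the correlation matrix, and put $y_j=\Phi^{-1}(u_j)$. Take $\theta=(R_{12},R_{23})$ unknown with $R_{12}\ne R_{23}$. Let the partial correlation of the first and third coordinates be $1-\sigma^2/2$, known, with $0<\sigma\le n^{-\gamma}$. Then (3) holds with $p=N(0,\sigma^2)$, $b=0$ and

$$\varphi=\frac{y_1-R_{12}y_2}{(1-R_{12}^2)^{1/2}}-\frac{y_3-R_{23}y_2}{(1-R_{23}^2)^{1/2}} .$$

Assumption 3 follows from Kendall's tau, and Assumption 4 from the formula for the affinity of normal laws.

The argument of Section 5.2 gives $\mathcal N_j=\{(c_1+c_2y)\Phi'(y)\}$. Thus only a location and a scale on the normal-score axis remain. This term cannot be removed. Shifting the normal scores by $t$ times the $j$th column of $R$ moves the $j$th score by $t$, at a Kullback–Leibler cost of $t^2/2$ per observation for every $\sigma$.

## Appendix A. Mathematical Proofs

The constants $c$, $C$ and those implicit in $O(\cdot)$ do not depend on $n$, $L$, the stage or the margins. Terms $o(\cdot)$ refer to $n\to\infty$ with $L$ fixed, uniformly over stages. We write $\varphi(u)=\varphi(u,\theta_o)$.

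The function $\varphi$ is monotone in each coordinate, with slopes bounded away from zero. It is positive at its maximizing corner of $B$ and negative at the opposite corner. Moving straight towards the appropriate corner gives

$$\operatorname{dist}(u,\Sigma)\le C|\varphi(u)|,\qquad u\in B.\tag{A.1}$$

The same moves show that $\varphi$ takes both signs in $B$ near every point of $\Sigma$. Hence $\Sigma$ is the closure of $\Sigma\cap\operatorname{int}B$.

Let $\nu$ be the measure $du_{-k}/|a_k|$ on $\{\varphi=0\}$, which does not depend on $k$. Taking $k\neq j$ and fixing $u_j=t$ gives the disintegration $d\nu=d\nu_{j,t}\,dt$. Define $M:\mathbb B\to\mathbb B$ by

$$(Mh)_0=\int a_0\,(Ah)\,\omega\,\kappa_*\,d\nu,\qquad(Mh)_j(t)=\int a_j\,(Ah)\,\omega_{-j}\,\kappa_*\,d\nu_{j,t}.$$

**Lemma 1.** *The space $\mathcal N$ equals $\ker M$, is finite dimensional, and has smooth elements. The range $\mathbb B_1$ of $M$ is closed, and $\mathbb B=\mathcal N\oplus\mathbb B_1$. There is an equivalent norm $\|\cdot\|_*$ on $\mathbb B_1$ such that $\|r-Mr/L\|_*\le(1-c/L)\|r\|_*$ for all $r\in\mathbb B_1$ and all large $L$.*

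**Proof.** For $l\ne j$, parametrize the surface by omitting a coordinate $k\notin\{j,l\}$. This is possible because $m\ge3$. We obtain

$$(Mh)_j(t)=W_j(t)h_j(t)+K_{j0}(t)'h_0+\sum_{l\ne j,\ l\ge1}\int K_{jl}(t,t')h_l(t')\,dt'.\tag{A.2}$$

The factor $\omega_k$ removes boundary effects, so $W_j$, $K_{j0}$ and $K_{jl}$ are Lipschitz. By Assumption 1(2), $W_j>0$ on $I_j$.

Thus $M=W+K$, where $W$ multiplies $h_j$ by $W_j$ and fixes $h_0$, and $K$ is compact by the Arzelà–Ascoli theorem. For complex $\lambda\notin(0,\infty)$, the operator $M-\lambda$ is therefore Fredholm of index zero. By (A.2), the elements of its kernel are continuous.

Put $\langle h,\tilde h\rangle=h_0'\tilde h_0+\sum_j\int h_j\tilde h_j\omega_j$. This form is definite on continuous elements, and

$$\langle Mh,\tilde h\rangle=\int(Ah)(A\tilde h)\,\omega\,\kappa_*\,d\nu .$$

Since the right side is symmetric and nonnegative, the spectrum of $M$ lies in $[0,\infty)$. Also $Mh=0$ implies $Ah=0$ on $\Sigma\cap\operatorname{int}B$, hence on $\Sigma$. So $\ker M=\mathcal N$, which is finite dimensional.

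The space $\mathcal N$ does not depend on $\kappa_*$. Taking $\kappa_*\equiv1$ makes the coefficients in (A.2) smooth, which shows that elements of $\mathcal N$ are smooth.

If $h=M\tilde h\in\mathcal N$, then $\langle h,h\rangle=\langle\tilde h,Mh\rangle=0$, so $h=0$. As the index is zero, $\mathbb B=\mathcal N\oplus\mathbb B_1$. The restriction of $M$ to $\mathbb B_1$ is invertible, so its spectrum is a compact subset of $(0,\infty)$.

For some $\eta>0$ and $q<1$, the spectral radius of $I-\eta M$ on $\mathbb B_1$ is then below $q$. In the norm $\|r\|_*=\sup_{i\ge0}q^{-i}\|(I-\eta M)^ir\|$, this operator has norm at most $q$. For $L\ge1/\eta$, the operator $I-M/L$ is a convex combination of $I$ and $I-\eta M$, with weight $1/(\eta L)$ on the latter. □

**Proof. (Theorem 1):** The first assertion is Lemma 1 with $\kappa_*\equiv1$. Let $\mathfrak g_j=\{h_j:h\in\mathcal N,\ h_0=0\}$. An element of $\mathcal N$ with $h_0=0$ is a vector field $\sum_jh_j(u_j)\partial_j$ tangent to $\Sigma$. The bracket of two such fields is tangent to $\Sigma$ and has the same form. Hence $\mathfrak g_j$ is closed under $[h_j,\tilde h_j]=h_j\tilde h_j'-\tilde h_jh_j'$.

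We next show that its elements are analytic in the interior of $I_j$. Relabel so that $j<m$. By Assumption 1(2), it suffices to work near an interior point of $\Sigma$. There the surface is an analytic graph $u_m=\chi(u_1,\dots,u_{m-1})$ with nonzero partial derivatives $\chi_l$. Tangency means $h_m(\chi)=\sum_{l<m}\chi_lh_l$. Differentiating in $u_i$ and writing $y=h_m'\circ\chi$ gives

$$y=h_i'+\chi_i^{-1}\sum_{l<m}\chi_{il}h_l,\qquad i<m.\tag{A.3}$$

With $i=j$, this expresses $h_j'$ through $y$ and the $h_l$. Differentiating (A.3) in $u_j$ for some $i\ne j$ then does the same for $\partial_jy$. Along the $u_j$ direction, $(h_j,y)$ therefore solves a linear differential system with analytic coefficients and forcing. So $h_j$ is analytic.

The rest is Lie's argument. Suppose $e=\dim\mathfrak g_j\ge2$. By analyticity, the Wronskian of a basis is nonzero at some point. There, the orders of vanishing of the nonzero elements of $\mathfrak g_j$ are exactly $0,\dots,e-1$. The bracket of elements of orders $e-2$ and $e-1$ has order exactly $2e-4$. Thus $2e-4\le e-1$, that is, $e\le3$. Finally, $\{h_0=0\}$ has codimension at most $d$ in $\mathcal N$. □

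From now on we omit the stage index from $\delta_s,\Delta_s,\ell_s,\mu_s$. Since $\tau\ge\delta\ge L^4\rho_n$, $\rho_n\ge\max(\tau^2,\tau\sqrt\sigma)$ and $\sigma\le n^{-\gamma}$, we have

$$\tau\sqrt\ell=\frac\delta L,\qquad\ell\le L^{-2},\qquad\frac\tau{\sqrt\ell}\le L^{-3},\qquad L^2\tau^2\le\frac\delta L,\qquad\tau\Delta\log n=o(\delta).\tag{A.4}$$

**Lemma 2.** *Let $L$ be large, let $n$ be large given $L$, and suppose $|\tilde\theta-\theta_o|\le\tau$.*

*(a) $\mu\asymp\Delta^{\alpha-1}$. For every interval $E$, $\ P(U\in B^+,\ |\varphi(U)|\le3\Delta,\ U_j\in E)\le C\Delta^\alpha|E|$.*

*(b) For $|\theta-\theta_o|\le L^2\tau$, the $u_j$-marginal of $f_j(u,\theta)\psi(\varphi(u,\theta)/\Delta)\,dC_\theta$ on $B^+$ has a density of size $O(\Delta^\alpha)$. This density is Lipschitz in $(u_j,\theta)$ with constant $O(\Delta^\alpha\log n)$. The total integral with $f_0$ satisfies the same bounds.*

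*(c) Let $f$ be Lipschitz and vanish unless $u_k\in I_k$. On $B^+$, the density of the $u_{-k}$-marginal of $(\mu\Delta)^{-1}f\,\psi'(\varphi/\Delta)\,dC_{\theta_o}$ converges uniformly to that of $f\kappa_*\,d\nu$.*

**Proof.** In case (E), $\int\psi'(t/\Delta)p(dt)=\Delta^\alpha\int_0^{1/2}\psi'(t)t^{\alpha-1}dt$. Replacing $\theta_o$ by $\tilde\theta$ in the exponent changes this quantity, and $\rho_n$, by a factor $1+o(1)$. In case (R), the integral is $\psi'(0)+O(\sigma/\Delta)=\psi'(0)+O(1/L)$. This gives the order of $\mu$.

Fix $u_{-k}$ and substitute $t=\varphi(u,\theta)$ for $u_k$. For a bounded function $\zeta$ with compact support, the $u_{-k}$-marginal of $f\,\zeta(\varphi/\Delta)\,dC_\theta$ has density

$$\int\zeta(t/\Delta)\{\Lambda(u_{-k},t,\theta)\,p(dt)+\Lambda_0(u_{-k},t,\theta)\,dt\},\tag{A.5}$$

where $\Lambda=f\kappa/|\partial_k\varphi|$ and $\Lambda_0=fb/|\partial_k\varphi|$, extended by zero. These functions are bounded. They are Lipschitz when $f$ is Lipschitz and vanishes for $u_k\notin I_k$.

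Now $p([-3\Delta,3\Delta])=O(\Delta^\alpha)$, and $\Delta\le\Delta^\alpha$ whenever $b\not\equiv0$. Taking $k\ne j$ proves (a) and (b). The logarithm in (b) comes from differentiating $t^{\alpha-1}$ in $\alpha$.

For (c) take $\zeta=\psi'$. Setting $t=0$ inside $\Lambda$ changes (A.5) by $O(\Delta^{1+\alpha})$. The $\Lambda_0$ term is $O(\Delta^2)$ because $\int\psi'=0$. Both errors are $o(\mu\Delta)$. □

**Proof. (Theorem 2):**

*Step 1: the first half of the sample.* Let $\Gamma_j$ be the empirical cdf of the $U_{ji}$ in the first half, so that $G_j=\Gamma_j\circ F_{oj}$ almost surely. With probability tending to one, $|\tilde\theta-\theta_o|+\sup_u|\Gamma_j(u)-u|=o(\tau)$ and, for all $u,u'$,

$$|\Gamma_j(u)-\Gamma_j(u')-(u-u')|\le C\{\tau|\Gamma_j(u)-\Gamma_j(u')|^{1/2}+\tau^2\}.$$

These bounds follow from Assumption 3, the Dvoretzky–Kiefer–Wolfowitz inequality, and Bernstein's inequality applied to all intervals with endpoints in $n^{-1}\mathbb Z$. We condition on a first half for which they hold.

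Put $e_j(t)=t-\Gamma_j^{-1}(t)$. By (A.4), each cell $D\subset I_j$ has two properties.

(P1) The set $D'=\{u:\Gamma_j(u)\in D\}$ is an interval. Its endpoints are within $\tau$ of those of $D$, and $|D'|=|D|+O(\tau\sqrt\ell)$.

(P2) If $V_j=\Gamma_j(U_j)$ and $t$ both lie in $D$, then $V_j-U_j=e_j(t)+O(\delta/L)$.

*Step 2: the induction.* Decompose the current error

$$z=(\hat\theta-\theta_o,\ e_1-g_1,\dots,e_m-g_m)$$

as $z=h+r$, with $h\in\mathcal N$ and $r\in\mathbb B_1$. We claim that after $s$ updates

$$\|r\|_*\le\delta_s,\qquad\|h\|\le L\tau.\tag{A.6}$$

For $s=0$ this holds because $\|z\|=o(\tau)$. Given the past and (A.6), Steps 3–5 will show that

$$\|T-Mr\|\le C\delta_s/L\tag{A.7}$$

with conditional probability at least $1-1/n$.

The update replaces $z$ by $z-T/L$. By Lemma 1 and (A.7), the new $r$ satisfies

$$\|r\|_*\le(1-c/L+C/L^2)\,\delta_s\le\delta_{s+1}$$

for large $L$. The component $h$ moves by at most $C\delta_s/L^2$. Since $\sum_s\delta_s\le L^2\tau$, its total movement is at most $C\tau$, which preserves (A.6) for large $L$. There are $O(L^2\log n)$ stages, so (A.6) holds for $s=S$ with probability tending to one.

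For use below, note that $r_j$ oscillates by $O(\delta/L)$ on each cell. Indeed, $g_j$ is constant there, and $e_j$ satisfies (P2). Since $\mathcal N$ is a finite dimensional space of smooth functions, $h_j$ has Lipschitz constant $O(L\tau)$, and $L\tau\ell\le\delta/L$.

*Step 3: linearization.* Consider an observation in the current batch, and put

$$R=a_0(U)'r_0+\sum_{l=1}^ma_l(U)\,r_l(V_l),$$

with $r_l=0$ outside $I_l$. Then $R=O(\delta)$.

Suppose first that $V\in B$. By (P2), $\hat U_l-U_l=z_l(V_l)+O(\delta/L)$. Taylor's formula and (A.4) give

$$\varphi(\hat U,\hat\theta)=\varphi(U)+R+Ah(V)+O(\delta/L).$$

The function $Ah$ vanishes on $\Sigma$ and has Lipschitz constant $O(L\tau)$. By (A.1), $|Ah(V)|\le CL\tau(|\varphi(U)|+\tau)$.

For large $L$, it follows that $|\varphi(\hat U,\hat\theta)|\le\frac32\Delta$ implies $|\varphi(U)|\le3\Delta$. When $|\varphi(U)|\le3\Delta$, (A.4) gives $\varphi(\hat U,\hat\theta)=\varphi(U)+R+O(\delta/L)$.

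Now expand $\psi$. We have $(\delta/\Delta)^2\le\delta/(L\Delta)$ and $f_j(V,\hat\theta)-f_j(U,\theta_o)=O(L\tau)=o(\delta/\Delta)$. Hence

$$f_j(V,\hat\theta)\,\psi\Big(\frac{\varphi(\hat U,\hat\theta)}\Delta\Big)=f_j(U,\theta_o)\Big\{\psi\Big(\frac{\varphi(U)}\Delta\Big)+\frac R\Delta\,\psi'\Big(\frac{\varphi(U)}\Delta\Big)\Big\}+O\Big(\frac\delta{L\Delta}\Big)1\{U\in B^+,\,|\varphi(U)|\le3\Delta\}.\tag{A.8}$$

If $V_j\in I_j$ but $V\notin B$, the left side is zero and $f_j(U,\theta_o)=O(\tau)$. So (A.8) holds whenever $V_j\in I_j$.

*Step 4: the conditional mean.* Fix a cell $D\subset I_j$ and a point $t_0\in D$. Multiply (A.8) by $1\{U_j\in D'\}/(\mu|D|)$ and take expectations given the past. By Lemma 2(a), the remainder contributes $O(\delta/L)$.

By Lemma 2(b) and (P1), the term containing $\psi$ differs from the normalized centering integral in (4) by

$$O(\Delta\tau/\sqrt\ell)+O(L\tau\Delta\log n).\tag{A.9}$$

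The second part is $o(\delta)$ by (A.4). The first is bounded in Step 5.

In the term containing $\psi'$, consider the summand of $R$ with index $l\ne j$. Lemma 2(c), with $k\notin\{j,l\}$, shows that it contributes

$$\frac1{|D|}\int_{D'}\int\{K_{jl}(t,t')+o(1)\}\,r_l(\Gamma_l(t'))\,dt'\,dt .$$

Split the inner integral over the preimages of the cells of $I_l$. By (P1) and (A.4), each preimage lies within $\tau$ of its cell, and their lengths have ratio $1+O(1/L)$. The cells have length at most $L^{-2}$, the kernel is Lipschitz, and $r_l$ oscillates by $O(\delta/L)$ on each cell. The contribution is therefore

$$\int K_{jl}(t_0,t')\,r_l(t')\,dt'+O(\delta/L).$$

In the same way, the summands with indices $j$ and $0$ contribute $W_j(t_0)r_j(t_0)$ and $K_{j0}(t_0)'r_0$, up to $O(\delta/L)$. By (A.2), the total is $(Mr)_j(t_0)+O(\delta/L)$.

*Step 5: the fluctuation.* Given the past, the summands in (4) are independent and bounded. By Step 3 and Lemma 2(a), each is nonzero with probability $O(\ell\Delta^\alpha)$. Bernstein's inequality shows that, with probability at least $1-n^{-3}$, $T_j(t_0)$ differs from its conditional mean by at most $C(\varepsilon+\varepsilon^2/\Delta)$, where

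$$\varepsilon=\Delta^{1-\alpha/2}\Big(\frac{\log n}{n_s\ell}\Big)^{1/2}\le\frac{L^2\tau^2}{H(\delta)^{1/2}}\Big(\frac n{n_s}\Big)^{1/2}.$$

Now $\tau^2=\rho_nH(\rho_n)^{1/2}\le\rho_nH(\delta)^{1/2}$ and $(n/n_s)^{1/2}\le2L\delta/\delta_S$. Hence $\varepsilon\le2L^3\rho_n\delta/\delta_S=O(\delta/L)$, and also $\varepsilon^2/\Delta=O(\delta/L)$. Since $\Delta\tau/\sqrt\ell\le\varepsilon$, the first part of (A.9) has this order too.

Steps 3–5 apply to $T_0$ with the cell indicator and the factor $|D|$ omitted, and the error bounds are then no larger. A union bound over the $O(n)$ cells proves (A.7).

*Step 6: conclusion.* If $F_{oj}(x)\in J_j$, then $t=G_j(x)$ lies in $I_j$. By (P2), and (A.6) with $s=S$,

$$\hat F_j(x)-F_{oj}(x)=h_j(t)+O(\delta_S)=h_j(F_{oj}(x))+O(\delta_S+L\tau^2).$$

Also $\hat\theta-\theta_o-h_0=r_0=O(\delta_S)$. Since $\delta_S+L\tau^2=O(L^4\rho_n)$, the theorem follows. □

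**Proof. (Theorem 3):** Take the other margins to be uniform. For a small constant $\epsilon>0$, put

$$\ell=\epsilon\rho_n^2/\tau^2,\qquad\delta=\epsilon\rho_n/8 .$$

Place $K=\lfloor|J_j|/\ell\rfloor$ disjoint cells $[t_k,t_k+\ell)$ in $J_j$. For large $n$ we have $K\ge n^{c_1}$, where $c_1>0$ does not depend on $\epsilon$.

Let $\beta_k$ be the symmetric tent function of height $\delta$ on the left half of cell $k$. By (2), its slopes are $\pm\frac12H(\rho_n)^{1/2}$. For $\iota\in\{0,1\}^K$, put $F_\iota(x)=x+\sum_k\iota_k\beta_k(x)$ on $[0,1]$. This cdf has density in $[\frac12,\frac32]$ and maps each cell onto itself. Give $\iota$ the uniform prior.

Let $N_k$ count the observations with $X_j$ in cell $k$. The law of the cell memberships does not depend on $\iota$. Given the memberships, the data in different cells are independent, and those in cell $k$ depend only on $\iota_k$. The two possible laws of one observation in cell $k$ have affinity

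$$A_k=\frac1\ell\int_{t_k}^{t_k+\ell}(1+\beta_k'(x))^{1/2}\operatorname{aff}\{C(\cdot\mid x),C(\cdot\mid x+\beta_k(x))\}\,dx .$$

The right half of the cell gives $A_k\ge\frac12$. Assumption 4, the bound on the slopes and $\int\beta_k'=0$ give $1-A_k\le CH(\rho_n)$. Hence $A_k\ge\exp\{-2CH(\rho_n)\}$.

By Le Cam's inequality, the Bayes error for $\iota_k$ is at least $\frac14A_k^{2N_k}$. At least half of the cells have $N_k\le2n/K$. For these cells, (2) gives $N_kH(\rho_n)\le C\epsilon\log n$. Since both prior and likelihood factorize, any rule recovers all of $\iota$ with probability at most

$$\big(1-\tfrac14n^{-C\epsilon}\big)^{K/2}.$$

This tends to zero if $C\epsilon<c_1$.

Suppose now that $d_j(\bar F,F_\iota)<\delta/8$. The function $h_j$ in the definition of $d_j$ has Lipschitz constant $O(n^{-1/2}\log n)$, and $\ell n^{-1/2}\log n=o(\delta)$. So for every $k$,

$$\big|\bar F(t_k+\ell/4)-\bar F(t_k)-\ell/4-\iota_k\delta\big|\le\delta/4+o(\delta).$$

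Thresholding at $\delta/2$ then recovers $\iota$. The event $d_j(\bar F,F_\iota)<\delta/8$ therefore has average probability tending to zero, uniformly over estimators. This proves the theorem with $c=\epsilon/64$. □

**Proof. (Proposition 1):** (i) Delete the components of the known margins from $\mathbb B$ and $M$. Formula (A.2) and the symmetry of $M$ are preserved. For the deleted components $V_j=U_j$ and $z_j=0$, so the preceding proofs apply.

(ii) Draw an independent standard normal $\xi$ for each observation, and replace $U_1$ by the pair

$$U_\pm=\Phi\big(\{\Phi^{-1}(U_1)\pm\xi\}/\sqrt2\big).$$

These are observable independent uniform variables. The variable $U_1$ is an analytic function of them with nonzero partial derivatives, and the law of $U_2$ given the pair depends only on $U_1$. Hence the copula of $(U_+,U_-,U_2)$ satisfies Assumptions 1 and 2 on a small box, and (i) applies.

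The equation $Ah=0$ now reads $h_2=-a_0'h_0/a_2$ along the curve, so $\dim\mathcal N_2\le d$. The proof of Theorem 3 uses only that this space is finite dimensional and smooth, and not that $m\ge3$. □
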